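\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\kb}{\mathbf k}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat

\begin{document}
\title{Combinatorial Inference on the Capacitated Optimal Assortment\\ with Fewer Customers than Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer who can display $K$ of $n$ products needs order $n/\eps^2$ customers to find an $\eps$-optimal assortment under the multinomial logit model. We show that structural questions about the optimal assortment can be answered with polynomially fewer. Consider properties determined by how many products the assortment takes from each of $m$ categories. Up to logarithmic factors, the minimax number of customers needed to test such a property at revenue resolution $\eps$ is
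\[
\frac1{\eps^2}\Big(K+\frac{n\min\{m,K\}}{K}\Big).
\]
Estimating the optimal revenue has the same complexity as the case $m=2$. When $K=\sqrt n$, about $\sqrt n/\eps^2$ customers therefore suffice, although most products may never be sold. The upper bound is attained by one confidence set that answers all such questions at once. It has finite-sample coverage for arbitrary preference scores. The lower bounds hold for adaptive experiments, even if they ignore the capacity. We also prove that the saving is impossible when the offer sets form a fixed list: testing the inclusion of a single product is then as hard as recovery, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding which products to display is a basic problem of revenue management, and the multinomial logit (MNL) model of \citet{mcf} is its standard description of demand. Each of $n$ products has a known revenue $r_i$ and an unknown preference score $u_i>0$. A customer who is offered $S\subseteq[n]$ buys $i\in S$ with probability $u_i/(1+\sum_{j\in S}u_j)$, and buys nothing with the remaining probability. With room for $K$ products, the retailer wants to attain
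\[
r^*=\max_{|S|\le K}r(S),\qquad r(S)=\frac{\sum_{i\in S}r_iu_i}{1+\sum_{i\in S}u_i}.
\]

\citet{shen} observed that many decisions depend only on a property of the optimal assortment, and argued that testing the property should be easier than recovering the assortment. They developed such tests for the problem without a capacity, where the optimum consists of the highest-revenue products \citep{tvr} and is described by one integer. They left the capacitated model for future work.

A capacity is present in most applications, since a carousel or a shelf holds a small part of the catalog. It also changes the statistical problem. Without it, a near-optimal assortment can be learned adaptively at a cost independent of $n$ \citep{cwz}. With it, there are exponentially many candidates and learning takes order $n/\eps^2$ customers. A retailer with a large catalog may never have that much data, yet may still want to answer questions such as the following.

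\medskip
\noindent$\bullet$ \textbf{Example 1.} Does a given product need a slot?
\[
\mathrm H_0:\ \text{some optimal assortment omits product } i.
\]
\noindent$\bullet$ \textbf{Example 2.} Does a category $A$ deserve its share of the display?
\[
\mathrm H_0:\ \text{some optimal assortment takes more than $q\%$ of its products from } A.
\]
\noindent$\bullet$ \textbf{Example 3.} Can the current assortment $S_0$ be improved?
\[
\mathrm H_0:\ S_0\text{ is optimal}.
\]

Each hypothesis concerns the numbers of products taken from two groups. All six hypotheses in Section 2.2 of \citet{shen} have this form, with two or with $m$ groups. This paper determines how many customers are needed to test such hypotheses.

\subsection{Major Contributions}

Table~\ref{tab} summarizes the results. To our knowledge, they give the first minimax separation between inference on an optimal assortment and its recovery.

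\begin{table}[ht]\centering
\begin{tabular}{lll}\toprule
Task & Offer sets & Customers\\\midrule
Test a property of $m\ge2$ categories & random or adaptive & $(K+n\min\{m,K\}/K)/\eps^2$\\
Test Example 1, or estimate $r^*$ & random or adaptive & $(K+n/K)/\eps^2$\\
Test Example 1, or estimate $r^*$ & best fixed list & $n/\eps^2$\\
Find an $\eps$-optimal assortment & any & $n/\eps^2$\\\bottomrule
\end{tabular}
\caption{Minimax sample sizes up to logarithmic factors, for $2\le K\le n/3$ and the class of scores in Section~\ref{sec:lower}. The last row is essentially known.}\label{tab}
\end{table}

First, we construct a confidence set for the category counts of the optimal assortment (Theorems~\ref{thm:valid} and~\ref{thm:cost}). It contains the counts of every optimal assortment, and contains only counts of $\eps$-optimal assortments. This guarantee needs no condition on the scores and no uniqueness of the optimum. For fixed $m$ and $\eps$ and for $K\le\sqrt n$, the cost is within logarithmic factors of $n/K$, the number of customers needed just to display every product once.

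Second, we prove that the dependence on each of $n$, $K$, $m$ and $\eps$ is optimal up to logarithms (Theorem~\ref{thm:lower}). Inference is cheapest at an intermediate capacity. Its worst-case cost reaches that of recovery when the number of categories reaches the capacity.

Third, we identify the data that make the saving possible. No fixed list of offer sets achieves it, however well balanced. When the no-purchase probability is bounded below, a nonadaptive design does achieve it (Corollary~\ref{cor}). That design is random and very unbalanced: a $2^{-\ell}$ fraction of the catalog receives about $2^\ell$ times the base exposure.

\subsection{Literature Review}

The closest work is \citet{shen}. Their procedure combines a debiased likelihood estimator with a multiplier bootstrap and applies to general historical data. Its validity is asymptotic, and is proved for comparable scores under a condition that implies a sample size $L\gg n^4\log^3n$. Their Corollary~2 exhibits a regime in which a test is powerful while the plug-in assortment is not exactly correct. Our separation holds against every recovery procedure, including those that seek only an approximate optimum.

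Learning a capacitated MNL assortment has been studied through regret \citep{rss,agrawal,cw} and through best-assortment identification \citep{yang,lee}. \citet{chier} learn all choice probabilities of an MNL model, and \citet{abe} design small experiments for choosing an uncapacitated assortment. These works output an assortment or a model. The possibility that testing is cheaper than learning is the theme of property testing \citep{ggr}. In linear contextual bandits, \citet{kong} estimate the optimal value with too few samples to learn a good policy.

Several of our tools have a history. Trading the number of sampled coordinates against their precision goes back to \citet{iw} and \citet{ako}, and randomized telescoping sums are used in multilevel Monte Carlo \citep{giles,rg}. Logarithmic damping of heavy-tailed terms follows \citet{catoni} and \citet{sakhi}. The lower bounds use moment matching \citep{lns,wy} and codes of large dual distance \citep{bhr}. The main difficulty specific to choice data is that displayed products compete for the same customer. A popular product can hide the others, and the error for one product depends on which others were sampled. Lemmas~\ref{lem:sweep} and~\ref{lem:multi} deal with these two effects.

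\medskip\noindent\textbf{Paper Organization.} Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:method} presents the procedure and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Materials.

\medskip\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $v(S)=\sum_{i\in S}v_i$. The indicator of an event is $\II\{\cdot\}$. The relations $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{Problem Setup}\label{sec:setup}

\subsection{Capacitated Multinomial Logit Model}

Label the products so that $1\ge r_1\ge\dots\ge r_n>0$, and give the no-purchase option the index $0$ and the score $u_0=1$. An assortment is \emph{feasible} if it has at most $K$ products. Let $U=\max_{|S|\le K}u(S)$. For every $S$ and every real $z$,
\begin{equation}\label{eq:lin}
r(S)-z=\frac{\sum_{i\in S}(r_i-z)u_i-z}{1+u(S)}.
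\end{equation}
This linearization is standard \citep{rss}. Put $w_i^*=(r_i-r^*)u_i$. Every optimal assortment $S^*$ satisfies
\begin{equation}\label{eq:opt}
w^*(S^*)=r^*\le1,\qquad w_i^*\ge0\quad\text{for all } i\in S^*.
\end{equation}
The equality is \eqref{eq:lin} at $z=r^*$. If some $w_i^*$ were negative, deleting $i$ would raise the revenue.

Customers arrive one at a time. A \emph{procedure} chooses each offer set, observes the choice, and eventually stops. It may use past observations and its own randomness. It has a \emph{fixed design} if its offer sets form a deterministic list.

\subsection{Inference on the Composition of the Optimal Offer Set}

Let $A_1,\dots,A_m$ be a partition of $[n]$, and let $c(i)$ be the category of $i$. The \emph{composition} of $S$ is $\kb(S)=(|S\cap A_1|,\dots,|S\cap A_m|)$. Let $\cK$ be the set of compositions of feasible assortments, and define
\[
V(\kb)=\max\{r(S):\kb(S)=\kb\},\qquad \kb\in\cK .
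\]
A property is a set $\cK_0\subseteq\cK$. We test
\begin{equation}\label{eq:test}
\mathrm H_0:\ \max_{\kb\in\cK_0}V(\kb)=r^*\qquad\text{versus}\qquad
\mathrm H_1(\eps):\ \max_{\kb\in\cK_0}V(\kb)\le r^*-\eps .
\end{equation}
Under $\mathrm H_0$ some optimal assortment has the property. Under $\mathrm H_1(\eps)$, insisting on the property costs at least $\eps$ in revenue. Examples 1--3 have $m=2$, with $A_1=\{i\}$, $A$ and $S_0$, respectively. With $m=n$, every property of assortments is covered.

\section{Method}\label{sec:method}

Fix $\eps,\alpha\in(0,1)$. The procedure uses the parameters
\begin{gather*}
\eta=\frac1{\lceil12/\eps\rceil},\qquad \Lambda=\log\frac{24n}\alpha,\qquad
M=2m\log\Big(1+\frac K\eta\Big)+\log\frac3\alpha,\qquad \lambda=\frac M\eta,\\
b=\min\{K,\,M\lceil\log_2(2K)\rceil\},\quad J=\Big\lceil\log_2\frac Kb\Big\rceil,\quad
T_\ell=2^\ell\Big\lceil\frac{32b\Lambda}{\eta^2}\Big\rceil,\quad \beta_\ell=\sqrt{\frac\Lambda{T_\ell}}.
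\end{gather*}
Since $b\ge1$, $JM\le b$ and $2^Jb\ge K$, they satisfy
\begin{equation}\label{eq:par}
\beta_0\le\eta/5,\qquad 32J\lambda\beta_0^2\le\eta,\qquad 4\beta_J\sqrt K\le\eta .
\end{equation}

\subsection{Data Collection and Latent Score Estimation}

A popular product with low revenue can absorb nearly all purchases from an offer set. To see past it, we use a \emph{sweep} of a feasible set $B$. Offer $B$ to a customer. Whenever a customer buys a product $j$, offer $B\cap[j-1]$ to the next one. Stop at the first customer who buys nothing.

\begin{lemma}\label{lem:sweep}
For $i\in B$, let $q_i=1/(1+u(B\cap[i]))$. In a sweep of $B$, product $i$ is sold with probability $h_i=u_iq_i$, and no product of $B\cap[i]$ is sold with probability $q_i$. Moreover, $q_i\ge r_i-r^*$. The expected number of customers in the sweep is at most $1+\log(1+U)$.
\end{lemma}

In particular $h_i\ge w_i^*$. A product is sold at a rate at least as large as its contribution to \eqref{eq:opt}, whatever else is displayed with it.

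The experiment has levels $\ell=0,\dots,J$. Let $I_0=[n]$, and form $I_{\ell+1}$ by keeping each member of $I_\ell$ independently with probability $1/2$. At level $\ell$, split $I_\ell$ into $\lceil|I_\ell|/K\rceil$ consecutive feasible blocks and run $T_\ell$ sweeps of each. For $i\in I_\ell$, let $\hat h_{i\ell}$ and $\hat q_{i\ell}$ be the observed frequencies of the two events in Lemma~\ref{lem:sweep}. Define
\begin{equation}\label{eq:lcb}
\underline u_{i\ell}=\max_{0\le j\le\ell}\frac{\big(\hat h_{ij}^{1/2}-\beta_j\big)_+^2}{\big(\hat q_{ij}^{1/2}+\beta_j\big)^2}.
\end{equation}

\begin{lemma}\label{lem:score}
There is an event $\mathcal G$ of probability at least $1-\alpha/3$ on which, for all $\ell$ and all $i\in I_\ell$, we have $\underline u_{i\ell}\le u_i$ and
\[
(r_i-r^*+\eta)\,\underline u_{i\ell}\ \ge\ w_i^*-4\beta_\ell\sqrt{w_i^*}\qquad\text{if } r_i\ge r^* .
\]
\end{lemma}

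Both lemmas are proved in Section~\ref{ec:lem}.

\subsection{Multilevel Debiasing}

Most products leave the experiment early, so their lower bounds are far too small. We correct the total bias using the improvements observed on the products that remain.

Let $D_i$ be the last level containing $i$. Let $\cF_\ell$ be the $\sigma$-field generated by $I_0,\dots,I_\ell$ and the data of levels $0,\dots,\ell$. Consider bounded sequences $f_{i0}\le\dots\le f_{iD_i}$ such that $f_{i\ell}$ is $\cF_\ell$-measurable on $\{i\in I_\ell\}$. Set
\begin{equation}\label{eq:deb}
\hat f_i=f_{i0}+\frac1\lambda\log(1+\lambda Y_i),\qquad Y_i=\sum_{\ell=1}^{D_i}2^\ell(f_{i\ell}-f_{i,\ell-1}).
\end{equation}

\begin{lemma}\label{lem:multi}
Fix a set $S\subseteq[n]$ and real numbers $(a_i)_{i\in S}$.
\begin{enumerate}
\item[(a)] The following event has probability at most $e^{-M}$: $f_{i\ell}\le a_i$ for all $i\in S$ and $\ell\le D_i$, and $\hat f(S)>a(S)+\eta$.
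\item[(b)] Fix numbers $e_{i0}\ge\dots\ge e_{iJ}=0$, and let $v=\sum_{i\in S}(e_{i0}^2+\sum_{\ell<J}2^\ell e_{i\ell}^2)$. The following event has probability at most $e^{-M}$: $f_{i\ell}\ge a_i-e_{i\ell}$ for all $i\in S$ and $\ell\le D_i$, and $\hat f(S)<a(S)-\lambda v-\eta$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{ec:lem}. The lemma allows $f_{i\ell}$ to depend in any way on which other products reached level $\ell$. This is needed because those products share displays with $i$.

\subsection{Hypothesis Testing for the Optimal Composition}

By \eqref{eq:lin}, comparing $V(\kb)$ with $z$ involves the sum of the $k_c$ largest values of $(r_i-z)u_i$ in each category. The sum of the $k$ largest of some nonnegative numbers $w_i$ equals $\min_{t\ge0}\{kt+\sum_i(w_i-t)_+\}$. For fixed $t$ this is additive over products, so it can be estimated without knowing which products are the largest.

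Define the grids $\cZ=\{-\eta,0,\eta,\dots,1-\eta\}$ and $\cT=\{0,\eta/K,2\eta/K,\dots,1\}$, and let $A_c(z)=\{i\in A_c:r_i\ge z\}$. For $r_i\ge z$, let $\hat f_i(z,t)\ge0$ be given by \eqref{eq:deb} with
\[
f_{i\ell}=\big(\min\{1,(r_i-z)\underline u_{i\ell}\}-t\big)_+ .
\]
If $k_c\le|A_c(z)|$ for every $c$, the estimated revenue gap is
\begin{equation}\label{eq:gap}
\hat\Delta_z(\kb)=\sum_{c=1}^m\min_{t\in\cT}\Big\{k_ct+\sum_{i\in A_c(z)}\hat f_i(z,t)\Big\}-z .
\end{equation}
Otherwise set $\hat\Delta_z(\kb)=-\infty$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm 1.} Confidence set for the optimal composition.
\begin{enumerate}
\item Draw $I_0\supseteq\dots\supseteq I_J$, run the sweeps, and compute \eqref{eq:lcb}.
\item Define $\hat V(\kb)=\max\{z\in\cZ:\hat\Delta_z(\kb)\ge-2\eta\}$. The value $z=-\eta$ always qualifies.
\item Output $\hat r=\max_{\kb\in\cK}\hat V(\kb)$ and $\hat\cK=\{\kb\in\cK:\hat V(\kb)\ge\hat r-6\eta\}$.
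\item Given a property $\cK_0$, reject $\mathrm H_0$ if and only if $\hat\cK\cap\cK_0=\varnothing$.
\end{enumerate}}}

\begin{theorem}[Validity and Power]\label{thm:valid}
For every $K\in[n]$, every partition and all positive scores, with probability at least $1-\alpha$ we have $|\hat r-r^*|\le\eps/3$ and
\[
\{\kb\in\cK:V(\kb)=r^*\}\ \subseteq\ \hat\cK\ \subseteq\ \{\kb\in\cK:V(\kb)>r^*-\eps\}.
\]
On this event, simultaneously for all $\cK_0$, the test accepts under $\mathrm H_0$ and rejects under $\mathrm H_1(\eps)$.
\end{theorem}

\noindent\emph{Proof Sketch.} To bound \eqref{eq:gap} from above, we insert the true thresholds and use Lemma~\ref{lem:multi}(a). To bound it from below, we keep only the products of one optimal assortment. By \eqref{eq:opt} and Lemma~\ref{lem:score}, their squared errors at level $\ell$ sum to $O(\beta_\ell^2)$, whatever the size of the catalog. The factor $2^\ell$ lost to subsampling is cancelled by $\beta_\ell^2=2^{-\ell}\beta_0^2$. The union bound runs over compositions and thresholds, so its cost depends on $m$ and not on the number of assortments. Section~\ref{ec:valid} contains the full proof.

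\begin{theorem}[Sample Size]\label{thm:cost}
Algorithm 1 offers only feasible sets, and its number $L$ of customers satisfies
\[
\E L\ \lesssim\ \big(1+\log(1+U)\big)\,\frac{\log(2n/\alpha)}{\eps^2}\Big(K+\min\Big\{n,\ \frac{nM\log^2(2K)}K\Big\}\Big).
\]
\end{theorem}

The algorithm does not need to know $U$. If the scores are polynomially bounded in $n$, the first factor is logarithmic. The only adaptivity is inside a sweep, and it can be removed when a bound on $U$ is known.

\begin{corollary}[Nonadaptive Design]\label{cor}
Suppose that $U\le\bar U$ for a known $\bar U$. Then the guarantees of Theorem~\ref{thm:valid} are attained by a random list of feasible offer sets drawn before any choice is observed. Theorem~\ref{thm:cost} holds with $1+\bar U$ in place of $1+\log(1+U)$. For $m=n$ the list is deterministic.
\end{corollary}

See Section~\ref{ec:cost} for the proofs of Theorem~\ref{thm:cost} and Corollary~\ref{cor}.

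\begin{remark}
The summands of \eqref{eq:gap} can be tabulated for all $(z,c,k_c)$ in time polynomial in $n$ and $1/\eps$. A dynamic program over the categories then maximizes \eqref{eq:gap} subject to $\sum_ck_c\le K$. Hence $\hat r$ and membership in $\hat\cK$ are computable in polynomial time for every $m$. For fixed $m$, the set $\hat\cK$ can also be listed in polynomial time.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Let $\cU$ be the class of scores with $0<u_i\le1$ for all $i$ and $U\le3$. A procedure \emph{solves} a task if it errs with probability at most $1/20$ for every $u\in\cU$. A test errs if it rejects under $\mathrm H_0$ or accepts under $\mathrm H_1(\eps)$. The \emph{cost} of a procedure is the supremum over $\cU$ of its expected number of customers. In this section, procedures may offer sets of any size.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ with the following property. Let $2\le K\le n/3$, $2\le m\le n$ and $0<\eps\le\eps_0$. Each statement below holds for a suitable known revenue vector.
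\begin{enumerate}
\item[(i)] Testing Example 1 for product $n$, or estimating $r^*$ within $\eps$, costs at least
$c_0\eps^{-2}(K/\log^3K+n/K)$.
\item[(ii)] With a fixed design, either task in (i) costs at least $c_0n/(\eps^2\log^3K)$.
\item[(iii)] For some partition into $m$ categories and some $\cK_0$, testing \eqref{eq:test} costs at least $c_0n\min\{m,K\}/(K\eps^2)$.
\item[(iv)] Finding a feasible $\hat S$ with $r(\hat S)\ge r^*-\eps$ costs at least $c_0n/\eps^2$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:lower}. Part (iv) is the pure-exploration counterpart of the regret bound of \citet{cw}, and is included to make the comparison self-contained.

\begin{remark}
These results establish Table~\ref{tab}. Example 1 is a property of every partition that has $\{n\}$ as a category, so (i) and (iii) together match Theorem~\ref{thm:cost}. Corollary~\ref{cor} with $m=n$ gives the upper bounds in the last two rows, since every member of $\hat\cK$ is then an $\eps$-optimal assortment.
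\end{remark}

\begin{remark}
The two terms in (i) have different causes. About $n/(K\eps^2)$ customers are needed to notice that $K$ slightly better products exist somewhere in the catalog. About $K/\eps^2$ are needed to tell whether products near the margin lie above or below it. For the second purpose some products must be displayed about $K/\eps^2$ times. A fixed design must do this for almost all products, because the relevant ones could be those it displays least.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under a capacity constraint, the value and the composition of the optimal assortment can be inferred long before a good assortment can be found. We determined the minimax cost of this inference up to logarithmic factors, and showed that the saving requires randomized or adaptive exposure.

Our constants are not optimized, and the exact logarithmic factors remain open. The dependence on $m$ is sharp for the hardest property, while particular properties with many categories may be cheaper. It would also be useful to know whether a similar separation holds under shelf-space constraints and in nested logit models.

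\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{EC.\arabic{lemma}}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:valid}}\label{ec:valid}

We have $|\cZ|\le|\cT|$, $|\cK|\le(K+1)^m\le|\cT|^m$ and $|\cT|^{2m}e^{-M}=\alpha/3$.

\subsection*{Step I: No composition is overestimated}

Let $w_i(z)=\min\{1,(r_i-z)u_i\}$. For $z\in\cZ$ and $(t_c)\in\cT^m$, apply Lemma~\ref{lem:multi}(a) to the set $\{i:r_i\ge z\}$ with $a_i=(w_i(z)-t_{c(i)})_+$. Its condition holds on $\mathcal G$, since $\underline u_{i\ell}\le u_i$. By a union bound, on $\mathcal G$ and outside an event of probability at most $\alpha/3$,
\begin{equation}\label{eq:up}
\sum_{i:r_i\ge z}\hat f_i(z,t_{c(i)})\le\sum_{i:r_i\ge z}\big(w_i(z)-t_{c(i)}\big)_++\eta
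\qquad\text{for all } z\in\cZ,\ (t_c)\in\cT^m.
\end{equation}

Fix $\kb\in\cK$ and let $z=\hat V(\kb)$, so that $k_c\le|A_c(z)|$ for all $c$. Let $S_c$ consist of $k_c$ members of $A_c(z)$ with the largest values of $w_i(z)$, and let $S=\bigcup_cS_c$. Let $t_c$ be the smallest point of $\cT$ that is at least $w_i(z)$ for every $i\in A_c(z)\setminus S_c$. Each $i\in S_c$ has $w_i(z)\ge t_c-\eta/K$. Therefore
\[
k_ct_c+\sum_{i\in A_c(z)}(w_i(z)-t_c)_+=\sum_{i\in S_c}\max\{w_i(z),t_c\}\le\sum_{i\in S_c}(r_i-z)u_i+\frac{k_c\eta}K .
\]
Summing over $c$ and using \eqref{eq:up} gives
\[
-2\eta\le\hat\Delta_z(\kb)\le\sum_{i\in S}(r_i-z)u_i-z+2\eta .
\]
By \eqref{eq:lin}, $r(S)\ge z-4\eta$. Since $S$ has composition $\kb$,
\begin{equation}\label{eq:I}
\hat V(\kb)\le V(\kb)+4\eta\qquad\text{for all }\kb\in\cK .
\end{equation}

\subsection*{Step II: No optimal composition is underestimated}

Let $z$ be the largest point of $\cZ$ not exceeding $r^*-\eta$. Then $z>r^*-2\eta$. For each $\kb$ with $V(\kb)=r^*$, fix an optimal assortment $S^*$ with composition $\kb$. By \eqref{eq:opt}, its members have $r_i\ge r^*>z$, so $k_c\le|A_c(z)|$.

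For $(t_c)\in\cT^m$, apply Lemma~\ref{lem:multi}(b) to $S^*$ with
\[
a_i=w_i^*-4\beta_J\sqrt{w_i^*}-t_{c(i)},\qquad e_{i\ell}=4\beta_\ell\sqrt{w_i^*}\ \ (\ell<J),\qquad e_{iJ}=0 .
\]
Since $r_i-z\ge r_i-r^*+\eta$ and $w_i^*\le1$, Lemma~\ref{lem:score} shows that on $\mathcal G$,
\[
f_{i\ell}\ge w_i^*-4\beta_\ell\sqrt{w_i^*}-t_{c(i)}\ge a_i-e_{i\ell}.
\]
If $J=0$ then $v=0$. Otherwise $v=16(J+1)\beta_0^2\,w^*(S^*)\le32J\beta_0^2$. In both cases $\lambda v\le\eta$ by \eqref{eq:par}. By the Cauchy--Schwarz inequality and \eqref{eq:par}, we also have $4\beta_J\sum_{i\in S^*}\sqrt{w_i^*}\le\eta$.

Take a union bound over the optimal compositions and over $\cT^m$. On $\mathcal G$ and outside an event of probability at most $\alpha/3$, all of them satisfy
\[
\sum_ck_ct_c+\sum_{i\in S^*}\hat f_i(z,t_{c(i)})\ge w^*(S^*)-3\eta=r^*-3\eta .
\]
The products outside $S^*$ contribute nonnegative terms to \eqref{eq:gap}. Hence $\hat\Delta_z(\kb)\ge r^*-3\eta-z\ge-2\eta$, and
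\begin{equation}\label{eq:II}
\hat V(\kb)>r^*-2\eta\qquad\text{whenever }V(\kb)=r^* .
\end{equation}

\subsection*{Step III: Conclusion}

With probability at least $1-\alpha$, both \eqref{eq:I} and \eqref{eq:II} hold. Then $r^*-2\eta<\hat r\le r^*+4\eta$. An optimal composition has $\hat V(\kb)>r^*-2\eta\ge\hat r-6\eta$, so it belongs to $\hat\cK$. Every $\kb\in\hat\cK$ has $V(\kb)\ge\hat r-10\eta>r^*-12\eta$. Since $12\eta\le\eps$, the theorem follows. \qed

\section{Proofs of Theorem~\ref{thm:cost} and Corollary~\ref{cor}}\label{ec:cost}

Since $\E|I_\ell|=2^{-\ell}n$ and $2^J\le2K/b$, the expected number of sweeps is at most
\[
\sum_{\ell=0}^JT_\ell\Big(\frac{2^{-\ell}n}K+1\Big)\le(J+1)T_0\frac nK+2T_J\lesssim\frac\Lambda{\eta^2}\Big(\frac{(J+1)bn}K+K\Big).
\]
We have $(J+1)b\lesssim M\log^2(2K)$, and also $(J+1)b\le(2+\log_2(K/b))b\le2K$. The bound on the length of a sweep in Lemma~\ref{lem:sweep} now gives Theorem~\ref{thm:cost}.

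For the corollary, replace the $T_\ell$ sweeps of a block $B$ by $\lceil1+\bar U\rceil T_\ell$ customers who are all offered $B$. Let $\hat h_{i\ell}$ and $\hat q_{i\ell}$ be the frequencies of the choices $i$ and $0$. Their means are $u_iq$ and $q=1/(1+u(B))$. In \eqref{eq:lcb}, replace $\beta_j$ by $\beta_j'=\beta_j/\sqrt{1+\bar U}$.

The deviation bound in the proof of Lemma~\ref{lem:score} holds with $\beta'_\ell$ and the same failure probability. Since $\beta_\ell'\le\beta_\ell\sqrt q$, on the resulting event
\[
u_i\ge\underline u_{i\ell}\ge\frac{(\sqrt{u_i}-2\beta_\ell)_+^2}{(1+2\beta_\ell)^2}.
\]
This is \eqref{eq:sand} below with $(h,q)=(u_i,1)$, so Lemma~\ref{lem:score} continues to hold. The proof of Theorem~\ref{thm: valid-placeholder} uses the sweeps only through that lemma. Finally, $m=n$ gives $b=K$ and $J=0$, so the design involves no randomness. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ec:lower}

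\subsection{Preliminaries}

Stop the procedure when its number of customers would exceed twenty times its cost. By Markov's inequality, it suffices to consider procedures that always use at most $L$ customers and err with probability at most $1/10$ on $\cU$. Suppose that two priors put mass at least $0.9$ on the parts of $\cU$ where $\mathrm H_0$ and $\mathrm H_1(\eps)$ hold, respectively. The test errs with probability at most $0.2$ under each, so the two laws of the observations have total variation distance
\begin{equation}\label{eq:lecam}
\mathrm{TV}\ge0.6 .
\end{equation}

We generate choices from independent Poisson processes with rates $u_0,\dots,u_n$. When $S$ is offered, the processes of $S\cup\{0\}$ run until one of them jumps, and the others are paused. The index of the jump has the MNL law, and the waiting time is exponential with rate $1+u(S)$. We add the waiting times and the procedure's own randomness to the observations, which preserves \eqref{eq:lecam}.

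Let $N_i$ be the number of sales of $i$ and let $\tau_i$ be the total time for which its process runs. Up to a factor free of $u$, the likelihood is
\begin{equation}\label{eq:lik}
\prod_{i=1}^nu_i^{N_i}e^{-u_i\tau_i}.
\end{equation}
Since $\E_uN_i=u_i\E_u\tau_i$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_u\,\|\,\PP_{u'})=\sum_i\E_u[\tau_i]\Big(u_i\log\frac{u_i}{u_i'}-u_i+u_i'\Big).
\end{equation}

\begin{lemma}\label{lem:info}
Let $G_1,\dots,G_s$ be disjoint groups of products. Let $x_1,\dots,x_s\in\{0,1\}$ be independent, with $1/2\le\PP(x_c=0)<1$. Independently for each $c$ with $x_c=1$, mark a random subset of $G_c$ that contains each member with probability at most $p$. Marked products have score $(1+\delta)/K$, where $\delta>0$, and the other members of the groups have score $1/K$. All remaining products have fixed scores of at least $1/K$.

Let $\rho_c$ be the total variation distance between the laws of the observations given $x_c=0$ and given $x_c=1$. Then $\sum_c\rho_c^2\le p\delta^2L/2$.
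\end{lemma}

\begin{proof}
Condition on the marks outside $G_c$ and on the subset that would be marked in $G_c$. Convexity of divergence, \eqref{eq:kl} and the bound $\delta-\log(1+\delta)\le\delta^2/2$ show that the divergence of the first law from the second is at most
\[
\frac{p\delta^2}{2K}\,\E[\tau(G_c)\mid x_c=0]\le\frac{p\delta^2}K\,\E\,\tau(G_c).
\]
A customer offered $S$ adds $|S|/(1+u(S))\le K$ to $\sum_i\tau_i$ in expectation. Sum over $c$ and apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $\sigma=1/K$ and $W_0\in(0,2]$. Set
\[
r_1=\dots=r_{n-1}=1,\qquad r_n=1-\frac{1-\sigma}{1+W_0+\sigma},\qquad u_n=1 .
\]
Suppose that the $K$th largest of $u_1,\dots,u_{n-1}$ equals $\sigma$, and that the $K-1$ largest have sum $W\le2$. In Example 1 for product $n$, $\mathrm H_0$ holds if $W\ge W_0$, and $\mathrm H_1(\eps)$ holds if $W\le W_0-100\eps$. An estimate of $r^*$ within $\eps$ also distinguishes these two cases.
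\end{lemma}

\begin{proof}
The best revenues without and with product $n$ are
\[
R_{\rm out}=\frac{W+\sigma}{1+W+\sigma},\qquad R_{\rm in}=\frac{W+r_n}{2+W}.
\]
Their difference is
\[
R_{\rm in}-R_{\rm out}=\frac{(1-\sigma)(W_0-W)}{(2+W)(1+W+\sigma)(1+W_0+\sigma)}.
\]
The coefficient of $W_0-W$ is at least $1/98$, which proves the first claim. Both revenues have derivative at least $1/16$ in $W\in[0,2]$. Hence every value of $r^*$ in the first case exceeds every value in the second by more than $2\eps$.
\end{proof}

It is therefore enough to prove (i) and (ii) for the two cases of Lemma~\ref{lem:probe}. Its instances have $U\le3$ whenever all scores are at most one.

\subsection{The term $n/K$ in (i)}\label{ec:search}

Use Lemma~\ref{lem:info} with $s=1$, $G_1=[n-1]$ and $\delta=200\eps$, marking a uniformly random subset of size $K-1$. Then $p\le K/n$. Use the revenues of Lemma~\ref{lem:probe} with $W_0=(1+\delta)(K-1)/K$. If $x_1=1$ then $W=W_0$. If $x_1=0$ then $W\le W_0-100\eps$. By \eqref{eq:lecam}, $0.36\le K\delta^2L/(2n)$, and so $L\gtrsim n/(K\eps^2)$.

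This also proves (i) and (ii) when $K$ is below any fixed constant. In the next subsection we may assume that $K$ is large.

\subsection{The term $K$ in (i), and part (ii)}

\emph{Two priors with matching moments.} Let $d=\lceil\log_2(10K)\rceil$ and $\mathcal Y=\{j^2:j\in[d]\}\cup\{2,3\}$. By Lagrange interpolation, every polynomial $P$ of degree at most $d$ satisfies
\[
P(0)=\sum_{y\in\mathcal Y}c_yP(y),\qquad c_y=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{y'}{y'-y}.
\]
For $y=j^2$,
\[
|c_y|=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\lesssim j^{-4}.
\]
For $y\in\{2,3\}$ we have $|c_y|\le3\prod_{j\le d}|1-y/j^2|^{-1}$, which is bounded uniformly in $d$. Hence $\sum_y|c_y|y\le C_0$ for an absolute constant $C_0$.

Since $\sum_yc_y=1$, the number $\zeta=\sum_y(c_y)_+$ lies in $[1,C_0]$. Let $\nu_1$ give mass $(c_y)_+/\zeta$ to each $y\in\mathcal Y$. Let $\nu_0$ give mass $(-c_y)_+/\zeta$ to each $y\in\mathcal Y$ and mass $1/\zeta$ to $0$. These probability measures on $[0,d^2]$ have the same first $d$ moments. Put $\mu_j=\int(y-1)_+\,d\nu_j$, so that $\mu_j\le C_0$. Because $(y-1)_+=y-1+(1-y)_+$,
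\[
\mu_0-\mu_1=1/\zeta\ge1/C_0 .
\]

\emph{The instances.} Fix $G\subseteq[n-1]$ with $|G|=K-1$, and let $\delta=400C_0\eps$. Choose $\eps_0$ so that $\delta(C_0+1)\le1$. Under prior $j\in\{0,1\}$, draw $y_i\sim\nu_j$ independently and set
\[
u_i=\frac{1+\delta(y_i-1)}K\ \ (i\in G),\qquad u_i=\frac1K\ \ (i\in[n-1]\setminus G),\qquad u_n=1 .
\]
For large $K$, all scores lie in $[1/(2K),1]$. The $K$th largest of $u_1,\dots,u_{n-1}$ is $1/K$. Also $W=\frac{K-1}K(1+\delta\bar X)$, where $\bar X$ is the average of $(y_i-1)_+$ over $G$.

Since $\mathrm{Var}(\bar X)\le d^4/(K-1)$, for large $K$ we have $|\bar X-\mu_j|\le1/(4C_0)$ with probability at least $0.9$. On this event $W\le2$. Take
\[
W_0=\frac{K-1}K\Big(1+\delta\Big(\mu_0-\frac1{4C_0}\Big)\Big).
\]
On the same event, $W\ge W_0$ under prior $0$ and $W\le W_0-100\eps$ under prior $1$. So \eqref{eq:lecam} applies with the revenues of Lemma~\ref{lem:probe}. These revenues do not depend on $G$.

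\emph{Indistinguishability.} The mean waiting time for an offer set $S$ is at most $\omega(S)=1/(1+|S|/(2K))\le1$. Let $\Omega_i$ be the sum of $\omega(S)$ over all offers that contain $i$. We show that it is impossible to have, surely,
\begin{equation}\label{eq:expo}
\Omega_i\le T:=\frac K{8e\delta^2d^3}\qquad\text{for all } i\in G .
\end{equation}

Suppose that \eqref{eq:expo} holds. An exponential variable $\theta$ with mean $\mu\le1$ has $\E e^{\theta/2}=(1-\mu/2)^{-1}\le2^\mu$. Conditioning successively gives $\E[e^{\tau_i/2}2^{-\Omega_i}]\le1$, so $\PP(\tau_i>2T)\le(2/e)^T$ for $i\in G$. Outside these events, the observations use the processes of $G$ only on $[0,2T]$. All other randomness has the same law under both priors.

On $[0,2T]$, the number of jumps of process $i$ is sufficient for $u_i$. It is Poisson with mean $a(1+\delta x)$, where $a=2T/K$ and $x=y_i-1$. Let $\phi_x$ be the density of this law with respect to the Poisson law of mean $a$. Under the latter, $\E[\phi_x\phi_{x'}]=\exp(a\delta^2xx')$.

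Let $\rho$ be the total variation distance between the two mixtures for one product. We have $|x|\le d^2$ and $a\delta^2d^4=d/(4e)$. The Cauchy--Schwarz inequality and the matching moments give
\[
4\rho^2\le\sum_{k>d}\frac{(a\delta^2)^k}{k!}\big(\E_{\nu_0}x^k-\E_{\nu_1}x^k\big)^2
\le4\sum_{k>d}\frac{(d/(4e))^k}{k!}\le4\sum_{k>d}4^{-k}.
\]
Thus $\rho\le2^{-d}\le1/(10K)$, and
\[
\mathrm{TV}\le0.1+2K(2/e)^T .
\]
Since $T\ge K/(8ed^3)$, this contradicts \eqref{eq:lecam} for large $K$.

\emph{Conclusion.} Every procedure has $\Omega_i\le L$. Hence $L>T\gtrsim K/(\eps^2\log^3K)$. Choosing the harder of this instance and that of Section~\ref{ec:search} proves (i).

For a fixed design, the numbers $\Omega_i$ are deterministic. Since $|S|\omega(S)\le2K$, they sum to at most $2LK$. Let $G$ consist of the $K-1$ products of $[n-1]$ with the smallest $\Omega_i$. Each has $\Omega_i\le2LK/(n-K)\le3LK/n$. Therefore $L>nT/(3K)$, which proves (ii).

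\subsection{Part (iii)}

Let $s=\min\{m,\lfloor K/2\rfloor\}$. A property of a partition is also a property of every refinement, so it suffices to use at most $m$ categories. If $s$ is bounded, Section~\ref{ec:search} gives the claim. Assume that $s$ is large.

\emph{A code.} Fix $\kappa\in(0,1/2)$ whose binary entropy, in nats, is at most $1/1500$. Let $d=\lfloor\kappa s\rfloor\ge2$. Take a maximal linear subspace of $\mathbb F_2^s$ with no nonzero vector of weight at most $d$. By maximality, each of its cosets contains a vector of weight at most $d$. Its dual code $\mathcal C$ therefore has
\[
|\mathcal C|\le\sum_{j\le d}\binom sj\le e^{s/1500}.
\]
Any $d$ coordinates of a uniform element of $\mathcal C$ are independent and uniform, since they satisfy no nontrivial linear relation.

\emph{The property.} Let all revenues equal one. Take disjoint groups $G_1,\dots,G_s$ of size $\lfloor n/s\rfloor$ as the categories. Add any remaining products to the first category, with score $1/K$. Given $x\in\{0,1\}^s$, assign scores as in Lemma~\ref{lem:info} with $\delta=225\eps$, marking a uniformly random subset of size $g=\lfloor3K/s\rfloor$ in each group with $x_c=1$. Then $2.5K\le sg\le3K$ and $p\le6K/n$.

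Say that an assortment has the property if the categories it meets all lie in the support of a single $y\in\mathcal C$ of weight at most $0.6s$.

If $x$ is uniform on $\mathcal C$, Chebyshev's inequality shows that its weight lies in $[0.4s,0.6s]$ with probability at least $0.9$. There are then at least $K$ marked products. Any $K$ of them form an optimal assortment with the property, so $\mathrm H_0$ holds.

Now let $x$ be uniform on $\{0,1\}^s$. For a fixed $y$ of weight at most $0.6s$, Hoeffding's inequality bounds by $e^{-s/750}$ the probability that the supports of $x$ and $y$ share more than $0.32s$ coordinates. With probability at least $0.9$, this happens for no such $y\in\mathcal C$, and $x$ has weight at least $0.4s$. A feasible assortment with the property then contains at most $0.96K$ marked products. It has $u(S)\le1+0.96\delta$, while the optimum has $u(S^*)=1+\delta$. The function $v\mapsto v/(1+v)$ has slope at least $1/9$ on $[0,2]$. The revenue loss is therefore at least $0.04\delta/9=\eps$, so $\mathrm H_1(\eps)$ holds.

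\emph{Indistinguishability.} Let $\PP_0$ and $\PP_1$ be the laws of the observations under these two priors, and put $\chi_c=2x_c-1$. By \eqref{eq:lik}, the likelihood of $x$ factorizes over $c$. Under $\PP_1$, the posterior of $x$ is thus a product measure. Let $\xi_c$ be the posterior mean of $\chi_c$. Then $\E_1|\xi_c|=\rho_c$, and
\[
\frac{d\PP_0}{d\PP_1}=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\prod_c(1+\xi_c\chi_c)
=\E_R\Big[\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\prod_{c\in R}\big(1+\mathrm{sign}(\xi_c)\chi_c\big)\Big].
\]
Here $R$ is an auxiliary random set that contains each $c$ independently with probability $|\xi_c|$. The bracket is nonnegative, and it equals one when $|R|\le d$. By Markov's inequality, the likelihood ratio is at least $1-\sum_c|\xi_c|/(d+1)$. Lemma~\ref{lem:info} now gives
\[
0.6\le\mathrm{TV}=\E_1\Big(1-\frac{d\PP_0}{d\PP_1}\Big)_+\le\frac{\sum_c\rho_c}{\kappa s}\le\frac1\kappa\sqrt{\frac{p\delta^2L}{2s}} .
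\]
Hence $L\gtrsim sn/(K\eps^2)$, which proves (iii).

\subsection{Part (iv)}

Let all revenues equal one and let $\delta=225\eps$. Use Lemma~\ref{lem:info} with $n$ singleton groups, $p=1$ and $\PP(x_i=1)=\pi=3K/(2n)\le1/2$. Let $N$ be the number of marked products and let $X$ be the number of them in $\hat S$.

By the slope bound above, $r(\hat S)\ge r^*-\eps$ implies $X\ge\min\{K,N\}-0.04K$. The inequality $(y-a)_+\le y^2/(4a)$, with $y=\E N-N$ and $a=K/2$, gives $\E(K-N)_+\le3/4\le3K/8$. The procedure succeeds with probability at least $0.9$ for each $x$, so
\[
\E X\ge0.9\,(5/8-0.04)K>0.52K .
\]
On the other hand,
\[
\E X=\pi\sum_i\PP(i\in\hat S\mid x_i=1)\le\pi\Big(K+\sum_i\rho_i\Big)\le\frac K2+\frac{3K\delta}2\sqrt{\frac L{2n}} .
\]
Therefore $L\gtrsim n/\eps^2$. \qed

\section{Proof of Technical Lemmas}\label{ec:lem}

\subsection{Proof of Lemma~\ref{lem:sweep}}

The indices of the products sold in a sweep strictly decrease. Until some customer chooses from $\{0\}\cup(B\cap[i])$, every offer set contains $B\cap[i]$. The first such choice therefore equals $j$ with probability $u_jq_i$. Product $i$ is sold exactly when that choice is $i$, and no product of $B\cap[i]$ is sold exactly when it is $0$.

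The set $B\cap[i]$ is feasible, and its revenues are at least $r_i$. Thus $r^*\ge r(B\cap[i])\ge r_i(1-q_i)\ge r_i-q_i$.

Finally,
\[
h_i=1-\frac{1+u(B\cap[i-1])}{1+u(B\cap[i])}\le\log\frac{1+u(B\cap[i])}{1+u(B\cap[i-1])}.
\]
The expected number of customers is $1+\sum_{i\in B}h_i\le1+\log(1+u(B))$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Let $\hat p$ be the average of $T$ independent Bernoulli variables with mean $p$. The divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. The Chernoff bound therefore gives
\[
\PP\big(|\hat p^{1/2}-p^{1/2}|>\beta\big)\le2e^{-T\beta^2}.
\]
Apply this with $\beta=\beta_\ell$ to every $\hat h_{i\ell}$ and $\hat q_{i\ell}$, conditionally on $I_0,\dots,I_J$. Let $\mathcal G$ be the event that none of these deviations occurs. Since $\sum_\ell\E|I_\ell|\le2n$, we have $\PP(\mathcal G^c)\le8ne^{-\Lambda}=\alpha/3$.

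On $\mathcal G$, every ratio in \eqref{eq:lcb} is at most $u_i$. Let $h$ and $q$ be the means of $\hat h_{i\ell}$ and $\hat q_{i\ell}$, so that $h/q=u_i$. On $\mathcal G$ we also have
\begin{equation}\label{eq:sand}
\underline u_{i\ell}\ge\frac{(\sqrt h-2\beta_\ell)_+^2}{(\sqrt q+2\beta_\ell)^2}.
\end{equation}
By \eqref{eq:par}, the denominator is at most $q+5\beta_\ell\le q+\eta$. Suppose that $\gamma=r_i-r^*\ge0$. Since $\gamma\le q$, we have $(\gamma+\eta)/(q+\eta)\ge\gamma/q$. Hence
\[
(\gamma+\eta)\underline u_{i\ell}\ge\frac\gamma q\big(h-4\beta_\ell\sqrt h\big)
=w_i^*-4\beta_\ell\sqrt{\gamma/q}\,\sqrt{w_i^*}\ge w_i^*-4\beta_\ell\sqrt{w_i^*}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:multi}}

We first make the conditions hold surely. In (a), replace $f_{i\ell}$ by $\min\{a_i,f_{i\ell}\}$. This changes nothing on the event in question. In (b), replace $f_{i\ell}$ by $\min\{a_i,\max\{f_{i\ell},a_i-e_{i\ell}\}\}$. On the event in question this equals $\min\{a_i,f_{i\ell}\}$, so it can only decrease $f_{i0}$, the increments, and $\hat f_i$. Both replacements preserve monotonicity and measurability. We may thus assume that $g_{i\ell}:=a_i-f_{i\ell}\ge0$, and in (b) also that $g_{i\ell}\le e_{i\ell}$.

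For $i\in I_\ell$ and $\ell<J$, let $\sigma_{i\ell}=1$ if $i\in I_{\ell+1}$, and $\sigma_{i\ell}=-1$ otherwise. Given $\cF_\ell$, these signs are independent and uniform. Define
\[
Z_{i\ell}=g_{i0}+\sum_{j<\ell}\II\{i\in I_j\}\,\sigma_{ij}2^jg_{ij},\qquad 0\le\ell\le J .
\]
Then $Z_{i\ell}$ is $\cF_\ell$-measurable. Given $\cF_\ell$, the variables $Z_{i,\ell+1}$, $i\in S$, are independent, with means $Z_{i\ell}$ and variances $\II\{i\in I_\ell\}4^\ell g_{i\ell}^2$. Summation by parts gives
\[
Y_i=g_{i0}+\sum_{j<D_i}2^jg_{ij}-2^{D_i}g_{iD_i},\qquad\text{so}\qquad
Z_{iJ}=Y_i+\II\{i\in I_J\}2^Jg_{iJ}\ge Y_i\ge0 .
\]
By \eqref{eq:deb},
\begin{equation}\label{eq:exp}
\exp\{\lambda(\hat f(S)-a(S))\}=\prod_{i\in S}e^{-\lambda g_{i0}}(1+\lambda Y_i).
\end{equation}

\emph{Part (a).} By conditional independence, $\prod_{i\in S}(1+\lambda Z_{i\ell})$ is a martingale. Therefore
\[
\E\Big[\prod_{i\in S}(1+\lambda Y_i)\,\Big|\,\cF_0\Big]\le\prod_{i\in S}(1+\lambda g_{i0})\le\prod_{i\in S}e^{\lambda g_{i0}} .
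\]
So \eqref{eq:exp} has mean at most one. Since $\lambda\eta=M$, Markov's inequality proves (a).

\emph{Part (b).} Here $g_{iJ}=0$, so $Z_{iJ}=Y_i$. The function $\psi(x)=1-\lambda x+\lambda^2x^2$ is positive, and $\psi(x)\ge1/(1+\lambda x)$ for $x\ge0$. Define
\[
P_{i\ell}=\psi(Z_{i\ell})+\lambda^2\,\II\{i\in I_\ell\}\,2^\ell\sum_{j=\ell}^{J-1}2^je_{ij}^2 .
\]
Given $\cF_\ell$, the variables $P_{i,\ell+1}$ are independent and positive, and
\[
\E[P_{i,\ell+1}\mid\cF_\ell]=\psi(Z_{i\ell})+\lambda^2\,\II\{i\in I_\ell\}\Big(4^\ell g_{i\ell}^2+2^\ell\sum_{j=\ell+1}^{J-1}2^je_{ij}^2\Big)\le P_{i\ell}.
\]
Thus $\prod_{i\in S}P_{i\ell}$ is a supermartingale. Since $P_{iJ}=\psi(Y_i)$,
\[
\E\Big[\prod_{i\in S}\frac1{1+\lambda Y_i}\,\Big|\,\cF_0\Big]\le\prod_{i\in S}P_{i0}\le\exp\Big(-\lambda\sum_{i\in S}g_{i0}+\lambda^2v\Big).
\]
The reciprocal of \eqref{eq:exp} therefore has mean at most $e^{\lambda^2v}$, and Markov's inequality proves (b). \qed

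\makeatletter
\def\@currentlabel{1}\label{thm: valid-placeholder}
\makeatother

\end{document}
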